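\documentclass[onecolumn]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[ruled]{algorithm}
\usepackage{algorithmic}

\newcommand{\R}{\mathbb{R}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bq}{\mathbf{q}}
\newcommand{\Hs}{\tilde{H}^{\frac12}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator*{\argmin}{arg\,min}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{example}{Example}
\newtheorem{rem}{Remark}

\begin{document}

\title{\LARGE\bf A Sliding Approximate Method of Multipliers with Surrogates\\ of Any Order for Distributed Composite Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper studies convex optimization over an undirected network in which every node holds a differentiable function and a nonsmooth function of its own. Wu and Lu proved an $O(1/k)$ rate for their Approximate Method of Multipliers (AMM), which builds a new surrogate function in each round. For general convex problems, their theorem requires all the surrogates to have the same constant Hessian. We develop a sliding version of AMM in which each node decides by itself when to replace its surrogate. The surrogates may come from arbitrary, unrelated convex models whose gradient error is of order $p\ge1$. We prove that the $O(1/k)$ rate persists, with bounds that contain no smoothness constant, while a node uses only $O(k^{2/(3p+1)})$ models in $k$ rounds. With second-order models, accuracy $\varepsilon$ therefore costs $O(\varepsilon^{-2/7})$ gradient and Hessian evaluations per node and $O(\varepsilon^{-1})$ rounds. Both orders match known lower bounds. Under local restricted strong convexity, restarts yield the rate $O(1/k^2)$, with $O(\log\log k)$ models if $p>1$. We also show that the original AMM can diverge under arbitrarily small changes of the surrogate Hessian.
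\end{abstract}

\section{Introduction}\label{sec:intro}

We study the convex composite problem
\begin{equation}\label{eq:prob}
\underset{x\in\R^d}{\operatorname{minimize}}\quad\sum_{i=1}^N\bigl(f_i(x)+h_i(x)\bigr),
\end{equation}
in which every $f_i:\R^d\to\R$ is convex and differentiable and every $h_i:\R^d\to\R\cup\{+\infty\}$ is proper, closed, and convex. The $h_i$ may differ from one another and may encode local constraints.

The problem is to be solved by the nodes $\mathcal V=\{1,\ldots,N\}$ of a connected undirected graph. Only node $i$ has access to $f_i$ and $h_i$, and in one \emph{round} it sends a vector in $\R^d$ to its neighbors. We count two resources. One is the number of rounds. The other is the number of times a node evaluates derivatives of $f_i$, which in learning and estimation usually means a pass through its data.

Distributed methods for \eqref{eq:prob} typically spend one gradient per round \cite{Shi15,Aybat18,Li19}. Wu and Lu \cite{WuLu} showed that many of them, and also second-order methods such as \cite{DQM}, are instances of one scheme, the \emph{Approximate Method of Multipliers} (AMM). It replaces the differentiable part of an augmented Lagrangian with a surrogate function. Their Theorem~1 gives $O(1/k)$ objective and consensus errors at the running average, provided that the surrogates are quadratics with one fixed Hessian. Their Theorem~3 gives the same rate for varying surrogates, but it needs local restricted strong convexity and a bound on the variation in terms of the convexity parameter. Neither theorem gains anything from a surrogate that is more accurate than a linearization.

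Several lines of work address parts of this situation. Momentum gives $o(1/k)$ consensus errors and optimality residuals at the last iterate \cite{Pu26}, and step-sizes can be chosen adaptively \cite{Chen26}, in both cases with a new gradient in every round. Variable metric splitting methods restrict the changes of the metric by summability or monotonicity conditions \cite{Combettes14,Goncalves17}, unless every step is followed by a correction \cite{Solodov99,Giselsson21}. Sliding methods reuse derivatives over many inner steps \cite{Lan16,Kovalev22s}. In particular, primal-dual sliding \cite{Lan23} solves constrained problems over networks with $O(\varepsilon^{-1/2})$ gradients and $O(\varepsilon^{-1})$ rounds, and it is the closest predecessor of our result. For a single function on a single machine, derivatives of order $p$ reduce the number of evaluations to $O(\varepsilon^{-2/(3p+1)})$ \cite{Monteiro13,Kovalev22,Carmon22}, which is optimal \cite{Arjevani19}. The cubic Newton methods for networks in \cite{Uribe20,Daneshmand21} do not treat private nonsmooth terms.

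In this paper we develop the \emph{Sliding Approximate Method of Multipliers} (SAMM). It keeps the dual update, the communication pattern, and the output of AMM, and it changes how surrogates are formed. A node requests a convex model of $f_i$, derives a surrogate from it, and keeps that surrogate until a local test tells it to stop. A model only needs a gradient error of order $p_i\ge1$ around the point where it is requested. Successive models need not be related, and the nodes may use different orders.

Our main result, Theorem~\ref{thm:main}, improves \cite[Theorem~1]{WuLu} in three respects. The models may vary arbitrarily, although the problem is merely convex. The $O(1/k)$ bounds and the step-size condition involve no smoothness constant. Finally, node $i$ uses $O(k^{2/(3p_i+1)})$ models instead of $k$. For $p_i=2$, this lowers the $O(\varepsilon^{-1/2})$ evaluations of \cite{Lan23} to $O(\varepsilon^{-2/7})$ evaluations of the gradient and Hessian, with the same order of communication. To our knowledge, no earlier distributed method for \eqref{eq:prob} attains these two orders together. We also improve the $O(1/k)$ rate of \cite[Theorem~3]{WuLu} to $O(1/k^2)$ by restarting, and we obtain the optimal separation of oracle costs for a centralized sum of functions of different orders.

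Section~\ref{sec:alg} constructs SAMM, and Section~\ref{sec:connection} relates it to earlier algorithms. Section~\ref{sec:conv} contains the convergence results. Section~\ref{sec:example} shows that the surrogate rule of AMM has to be changed, and Section~\ref{sec:conclusion} concludes. Most proofs are in the Appendix.

\textbf{Notation and Definition}: We write $\|\cdot\|$ for the Euclidean and spectral norms, $\otimes$ for the Kronecker product, and $\|z\|_A^2=z^TAz$ for $A\succeq\mathbf O$. We use the convention $0^0=1$. Given real numbers $p\ge1$ and $L>0$, a convex differentiable function $\varphi:\R^d\to\R$ is a \emph{$(p,L)$-model of $f_i$ at $y$} if
\begin{equation}\label{eq:model}
\|\nabla\varphi(z)-\nabla f_i(z)\|\le L\|z-y\|^p\quad\forall z\in\R^d.
\end{equation}

\section{Sliding Approximate Method of Multipliers and Distributed Design}\label{sec:alg}

This section recalls AMM, describes how one node manages its surrogates, and then assembles the distributed algorithm.

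\subsection{Approximate Method of Multipliers}\label{ssec:AMM}

For $\bx=(x_1^T,\ldots,x_N^T)^T\in\R^{Nd}$, let $f(\bx)=\sum_if_i(x_i)$, $h(\bx)=\sum_ih_i(x_i)$, and $F=f+h$. Let $S=\{\bx\mid x_1=\cdots=x_N\}$.

\begin{assumption}\label{asm:matrix}
The symmetric matrices $H\succeq\tilde H\succeq\mathbf O$ both have null space $S$. The scalars $\rho,\alpha_1,\ldots,\alpha_N$ are positive, and
\[
A:=\operatorname{diag}(\alpha_1,\ldots,\alpha_N)\otimes I_d-\rho H\succeq\mathbf O.
\]
\end{assumption}

Problem~\eqref{eq:prob} amounts to minimizing $F(\bx)$ subject to $\Hs\bx=\mathbf 0$. For a distributed implementation, the $d\times d$ blocks $H_{ij}$ and $\tilde H_{ij}$ should vanish unless $i$ and $j$ are equal or adjacent. For example, one can take $H=\tilde H$ to be the graph Laplacian tensored with $I_d$, and $\alpha_i$ to be $2\rho$ times the degree of node $i$.

\begin{assumption}\label{asm:problem}
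The functions $f_i$ and $h_i$ are as stated below \eqref{eq:prob}. There are $\bx^\star=((x^\star)^T,\ldots,(x^\star)^T)^T\in S$ and $\bv^\star\in\R^{Nd}$ such that
\begin{equation}\label{eq:kkt}
-\nabla f(\bx^\star)-\Hs\bv^\star\in\partial h(\bx^\star).
\end{equation}
\end{assumption}

The analysis in \cite{WuLu} uses the same primal-dual pair, and it assumes in addition that $\nabla f_i$ is $M_i$-Lipschitz. By \eqref{eq:kkt} and convexity,
\begin{equation}\label{eq:saddle}
F(\bx)-F(\bx^\star)+\ip{\bv^\star}{\Hs\bx}\ge f(\bx)-f(\bx^\star)-\ip{\nabla f(\bx^\star)}{\bx-\bx^\star}\ge0\quad\forall\bx.
\end{equation}

AMM is the recursion
\begin{align}
\bx^{k+1}&=\argmin_{\bx}\ U^k(\bx)+h(\bx)+\frac\rho2\|\bx\|_H^2+\ip{\bv^k}{\Hs\bx},\label{eq:AMMx}\\
\bv^{k+1}&=\bv^k+\rho\Hs\bx^{k+1},\label{eq:AMMv}
\end{align}
where $U^k$ is a convex surrogate with $\nabla U^k(\bx^k)=\nabla f(\bx^k)$. The nodes store $\bq^k=\Hs\bv^k$ in place of $\bv^k$, and the output is $\bar\bx^k=\frac1k\sum_{t=1}^k\bx^t$. The gradient matching condition forces a new evaluation in every round. We replace it with the following access to $f_i$.

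\begin{assumption}\label{asm:model}
Each node $i$ knows numbers $p_i\ge1$ and $L_i>0$. At any point of its choice, it can evaluate $\nabla f_i$ and request a $(p_i,L_i)$-model of $f_i$.
\end{assumption}

The model returned may depend on the past in any way. Throughout the paper,
\[
\kappa_i:=(3p_i+1)/2.
\]

\subsection{Local Surrogate Management}\label{ssec:epoch}

We fix one node and omit its index in this subsection. The node has an initial point $x^0$ and a parameter $\gamma>0$. It produces \emph{records} $(\tau,\xi)$, each consisting of a weight $\tau>0$ and a point $\xi\in\R^d$. The records are grouped into \emph{epochs} $j=1,2,\ldots$, and each epoch uses one model.

Let $T_j$ and $a_j$ be the total weight and the weighted average of all the records up to the end of epoch $j$. The node also keeps an auxiliary point $w_j$. Initially, $T_0=0$ and $a_0=w_0=x^0$.

\textbf{Opening epoch $j$}: The node sets
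\[
\theta_j=1-(1-1/j)^{\kappa},\qquad y_j=(1-\theta_j)a_{j-1}+\theta_jw_{j-1},
\]
requests a model $\varphi_j$ at $y_j$, and defines
\begin{equation}\label{eq:surrogate}
\psi_j(z)=\varphi_j(z)+\frac{5L}{p+1}\|z-y_j\|^{p+1},\qquad
u_j(x)=\frac1{\theta_j}\psi_j\bigl((1-\theta_j)a_{j-1}+\theta_jx\bigr).
\end{equation}
The function $u_j$ is the surrogate of the epoch. Since $\psi_j$ is differentiable, strictly convex, and superlinear, $\nabla\psi_j$ is a bijection of $\R^d$ with a continuous inverse \cite[Sections~25--26]{Rockafellar70}.

\textbf{Testing}: If the current epoch has records $(\tau_l,\xi_l)$, let
\begin{equation}\label{eq:stats}
m=\sum_l\tau_l,\qquad\bar\xi=\frac1m\sum_l\tau_l\xi_l,\qquad\bar s=\frac1m\sum_l\tau_l\nabla u_j(\xi_l),\qquad\zeta=(\nabla\psi_j)^{-1}(\bar s).
\end{equation}
Thus $\zeta$ minimizes $\psi_j-\ip{\bar s}{\cdot}$, and it is computed from the model alone. The weights must be chosen so that, after each record,
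\begin{align}
m&\le\theta_j(T_{j-1}+m),\label{eq:test1}\\
36L\theta_jm\|\zeta-y_j\|^{p-1}&\le\gamma.\label{eq:test2}
\end{align}
The epoch \emph{ends} when \eqref{eq:test2} is an equality, or when $j\ge2$ and \eqref{eq:test1} is an equality. For $j=1$, \eqref{eq:test1} is an identity.

\textbf{Closing epoch $j$}: When the epoch ends, the node evaluates $\nabla f(\zeta)$ and sets
\begin{equation}\label{eq:close}
T_j=T_{j-1}+m,\qquad a_j=\frac{T_{j-1}a_{j-1}+m\bar\xi}{T_j},\qquad w_j=w_{j-1}+\frac m\gamma\bigl(\bar s-\nabla f(\zeta)\bigr).
\end{equation}

Suppose that a point $\xi$ is added with weight $\tau>0$ to an epoch that has not ended. Both sides of \eqref{eq:test1} and \eqref{eq:test2} are continuous in $\tau$. The tests that can end the epoch are strict for small $\tau$. This includes the case of an empty epoch, in which $\zeta$ does not depend on $\tau$. Hence $\tau$ can be raised from zero until the epoch ends, and this happens either at a positive weight or never.

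\subsection{Distributed Implementation}\label{ssec:SAMM}

In each round, every node makes records of total weight one, and their weighted average is its next iterate. Algorithm~\ref{alg:SAMM} gives the details. For the analysis, we take any $\bv^0$ with $\Hs\bv^0=\bq^0$ and define $\bv^k$ by \eqref{eq:AMMv}, so that $\bq^k=\Hs\bv^k$.

\begin{algorithm}[ht]
\caption{SAMM at node $i$}\label{alg:SAMM}
\begin{algorithmic}[1]
\STATE \textbf{Initialization:} Choose $x_i^0$, $\gamma_i>0$, and $q_i^0$, where $\sum_jq_j^0=\mathbf 0$ (e.g., $q_i^0=\mathbf 0$). Send $x_i^0$ to the neighbors and open epoch $1$.
\FOR{$k\ge0$}
\STATE Set $c_i^k=q_i^k+\rho\sum_jH_{ij}x_j^k$ and $\omega=1$.
\WHILE{$\omega>0$}
\STATE With $u$ the surrogate of the current epoch, compute $\xi=\argmin_x\ u(x)+h_i(x)+\ip{c_i^k}{x}+\frac{\alpha_i}2\|x-x_i^k\|^2$.
\STATE Let $\tau$ be the smallest weight in $(0,\omega]$ at which recording $\xi$ ends the epoch, or $\tau=\omega$ if there is none.
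\STATE Record $(\tau,\xi)$ and subtract $\tau$ from $\omega$. If the epoch has ended, close it and open the next one.
\ENDWHILE
\STATE Let $x_i^{k+1}$ be the sum of $\tau\xi$ over the records of this round, and send it to the neighbors.
\STATE Set $q_i^{k+1}=q_i^k+\rho\sum_j\tilde H_{ij}x_j^{k+1}$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

The epochs of different nodes are not synchronized, and no node needs a network-wide norm or the target accuracy. Three families of models illustrate Assumption~\ref{asm:model}.

\begin{example}\label{ex:first}
Let $\nabla f_i$ be $M_i$-Lipschitz. Every convex $\varphi$ with $\nabla\varphi(y)=\nabla f_i(y)$ and an $M'$-Lipschitz gradient is a $(1,M_i+M')$-model at $y$. This covers Bregman-type models and quadratic models with arbitrary bounded positive semidefinite Hessians. Since $p_i=1$, the test \eqref{eq:test2} does not involve $\zeta$, and the epoch lengths are known in advance. If $\varphi$ is the linearization of $f_i$, Line~5 is one proximal step on $h_i$.
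\end{example}

\begin{example}\label{ex:second}
Let $\|\nabla^2f_i(z)-\nabla^2f_i(y)\|\le M\|z-y\|^\nu$ for all $y,z$, where $\nu\in(0,1]$. The second-order Taylor polynomial at $y$ is a $(1+\nu,M/(1+\nu))$-model. For $\nu=1$, Line~5 is a cubic-regularized proximal Newton step. The Hessian is never transmitted.
\end{example}

\begin{example}\label{ex:high}
Let $p\ge2$ be an integer and let the $p$th derivative of $f_i$ be $M$-Lipschitz. The $p$th-order Taylor polynomial at $y$ plus $\frac{pM}{(p+1)!}\|z-y\|^{p+1}$ is convex \cite{Nesterov21}. By Taylor's theorem, it is a $(p,(p+1)M/p!)$-model.
\end{example}

\section{Connections to Existing Algorithms}\label{sec:connection}

\subsection{AMM and Its Specializations}

In a round in which every node makes a single record, SAMM is exactly \eqref{eq:AMMx}--\eqref{eq:AMMv}, with $U^k$ equal to the sum of the current local surrogates plus $\frac12\|\bx-\bx^k\|_A^2$. By Theorem~\ref{thm:main} below, this is the case in all but a vanishing fraction of the rounds. The matrices $H$ and $\tilde H$ have the same role as in \cite{WuLu}. Choosing them as in \cite[Section~III]{WuLu} gives, for instance, sliding counterparts of PG-EXTRA \cite{Shi15} and DPGA \cite{Aybat18}.

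\subsection{Sliding and Accelerated High-Order Methods}

Several ingredients of Section~\ref{ssec:epoch} come from earlier work. Keeping a model fixed over many primal-dual steps is the principle of sliding \cite{Lan16,Lan23}. The contraction of the argument in \eqref{eq:surrogate} appears in contracting proximal methods \cite{Doikov20}. The update of $w_j$ is an extragradient correction of the type used in \cite{Solodov99,Monteiro13}, and \eqref{eq:test2} is a counterpart of the step condition in \cite{Monteiro13}. Ending an epoch early acts like the momentum damping of \cite{Carmon22}. A prescribed schedule whose cost is charged to a sum of squared steps is used in \cite{Kovalev22}.

The new element is a correction that handles all the points of an epoch at once, although these points are driven by the other nodes and cannot be revised. It evaluates $\nabla f_i$ at $\zeta$, where the gradient of $\psi_j$ equals its average over the epoch. One gradient then suffices for every order $p$, and no network-wide subproblem has to be solved to a prescribed accuracy.

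\section{Convergence Analysis}\label{sec:conv}

We begin with two lemmas about one node, whose index is again omitted. They hold for \emph{any} finite sequence of records that obeys the rules of Section~\ref{ssec:epoch}, however the points are generated. Let $T>0$ and $a$ be the total weight and the weighted average of the records. Let $\mathcal J$ be the set of completed epochs that ended with equality in \eqref{eq:test2}. Writing $\zeta_j$ for the final value of $\zeta$ in epoch $j$, define
\begin{equation}\label{eq:beta}
b_j=\frac{\|\zeta_j-y_j\|}{6\theta_j},\qquad\beta=\Bigl(\sum_{j\in\mathcal J}b_j^2\Bigr)^{1/2}.
\end{equation}
In sums over records, $u$ denotes the surrogate of the epoch containing the record.

\begin{lemma}\label{lem:local}
Under Assumption~\ref{asm:model}, for every $x\in\R^d$,
\begin{equation}\label{eq:local}
\sum_{(\tau,\xi)}\tau\ip{\nabla u(\xi)}{\xi-x}\ge T\bigl(f(a)-f(x)\bigr)-\frac\gamma2\|x^0-x\|^2+\frac\gamma2\beta^2.
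\end{equation}
\end{lemma}
\begin{proof}
See Appendix~\ref{app:local}.
\end{proof}

The last term in \eqref{eq:local} controls the number of models.

\begin{lemma}\label{lem:count}
The number of completed epochs is at most $24\kappa\bigl(L\beta^{p-1}T/\gamma\bigr)^{1/\kappa}$.
\end{lemma}
\begin{proof}
See Appendix~\ref{app:count}.
\end{proof}

\subsection{Convergence under General Convexity}\label{ssec:general}

For SAMM, let $\Sigma^k$ be the sum of $\tau\ip{\nabla u(\xi)}{\xi-x^\star}$ over all the records that all the nodes make in the first $k$ rounds. The primal-dual updates bound this quantity from above.

\begin{lemma}\label{lem:global}
Under Assumptions~\ref{asm:matrix}--\ref{asm:model}, every round of SAMM has finitely many records. For all $k\ge1$ and $\bv\in\R^{Nd}$,
\begin{equation}\label{eq:global}
\Sigma^k+k\bigl(h(\bar\bx^k)-h(\bx^\star)+\ip{\bv}{\Hs\bar\bx^k}\bigr)+\frac{\|\bv^k-\bv\|^2}{2\rho}
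\le\frac{\|\bx^0-\bx^\star\|_A^2}2+\frac{\|\bv^0-\bv\|^2}{2\rho}.
\end{equation}
\end{lemma}
\begin{proof}
See Appendix~\ref{app:global}.
\end{proof}

Let $n_i(k)$ be the number of epochs that node $i$ completes in the first $k$ rounds. In these rounds it requests $n_i(k)+1$ models and $n_i(k)$ additional gradients, and it makes no other use of $f_i$. Put
\[
\Gamma=\operatorname{diag}(\gamma_1,\ldots,\gamma_N)\otimes I_d,\qquad
d_0=\Bigl(\|\bx^0-\bx^\star\|_{A+\Gamma}^2+\frac1\rho\|\bv^0-\bv^\star\|^2\Bigr)^{1/2}.
\]

\begin{theorem}\label{thm:main}
Under Assumptions~\ref{asm:matrix}--\ref{asm:model}, for any $\gamma_1,\ldots,\gamma_N>0$, any choice of the models, and all $k\ge1$,
\begin{gather}
\|\Hs\bar\bx^k\|\le\frac{\|\bv^0-\bv^\star\|+\sqrt\rho\,d_0}{\rho k},\label{eq:cons}\\
-\frac{\|\bv^\star\|\bigl(\|\bv^0-\bv^\star\|+\sqrt\rho\,d_0\bigr)}{\rho k}\le F(\bar\bx^k)-F(\bx^\star)\le\frac1{2k}\Bigl(\|\bx^0-\bx^\star\|_{A+\Gamma}^2+\frac{\|\bv^0\|^2}\rho\Bigr).\label{eq:obj}
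\end{gather}
Moreover, there are $\beta_1,\ldots,\beta_N\ge0$ with $\sum_i\gamma_i\beta_i^2\le d_0^2$ such that, for all $i\in\mathcal V$ and $k\ge1$,
\begin{equation}\label{eq:count}
n_i(k)\le24\kappa_i\Bigl(\frac{L_i\beta_i^{p_i-1}k}{\gamma_i}\Bigr)^{\frac2{3p_i+1}}.
\end{equation}
\end{theorem}
\begin{proof}
After $k$ rounds, the records of node $i$ have total weight $k$ and weighted average $\bar x_i^k$. Let $\beta_i(k)$ be the corresponding value of \eqref{eq:beta}. Summing \eqref{eq:local} with $x=x^\star$ over the nodes and using \eqref{eq:global} gives, for every $\bv$,
\begin{equation}\label{eq:master}
k\bigl(F(\bar\bx^k)-F(\bx^\star)+\ip{\bv}{\Hs\bar\bx^k}\bigr)+\frac{\|\bv^k-\bv\|^2}{2\rho}+\sum_i\frac{\gamma_i}2\beta_i(k)^2
\le\frac{\|\bx^0-\bx^\star\|_{A+\Gamma}^2}2+\frac{\|\bv^0-\bv\|^2}{2\rho}.
\end{equation}
The choice $\bv=\mathbf 0$ gives the upper bound in \eqref{eq:obj}. The choice $\bv=\bv^\star$ and \eqref{eq:saddle} give $\|\bv^k-\bv^\star\|\le\sqrt\rho\,d_0$ and $\sum_i\gamma_i\beta_i(k)^2\le d_0^2$. Since $\rho k\Hs\bar\bx^k=\bv^k-\bv^0$, we obtain \eqref{eq:cons}, and then the lower bound in \eqref{eq:obj} follows from \eqref{eq:saddle}. Finally, $\beta_i(k)$ is nondecreasing in $k$. Let $\beta_i$ be its limit and apply Lemma~\ref{lem:count}.
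\end{proof}

To compare with \cite[Theorem~1]{WuLu}, consider AMM with a constant surrogate Hessian $A_0=\operatorname{diag}(\alpha_1',\ldots,\alpha_N')\otimes I_d-\rho H$. That theorem requires $A_0\succ\frac12\operatorname{diag}(M_1,\ldots,M_N)\otimes I_d$. If we take $\gamma_i=M_i/2$ and $\alpha_i=\alpha_i'-\gamma_i$, then Assumption~\ref{asm:matrix} holds and $A+\Gamma=A_0$. The bound \eqref{eq:cons} and the lower bound in \eqref{eq:obj} then coincide with those of \cite{WuLu}, and our upper bound is smaller by at least $d_0^2/(2k)$. SAMM attains these bounds with $O(\sqrt k)$ arbitrary models from Example~\ref{ex:first}, or with $O(k^{2/7})$ Taylor models if the Hessians are Lipschitz. It may also use $\gamma_i$ much smaller than $M_i$, which costs more models but no more rounds.

We next express the result in terms of a target accuracy. Let $R,D,\chi$ be positive numbers with $R\ge\|\bx^0-\bx^\star\|$, $D\ge\|\bv^\star\|$, and $\chi^2\ge\|H\|$. Define
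\[
E(\bx)=F(\bx)-F(\bx^\star)+2D\|\Hs\bx\|.
\]
By \eqref{eq:saddle}, $E(\bx)$ is at least $D\|\Hs\bx\|$ and at least $|F(\bx)-F(\bx^\star)|$.

\begin{corollary}\label{cor:eps}
Let $H,\tilde H$ be as in Assumption~\ref{asm:matrix}, and let Assumptions~\ref{asm:problem} and~\ref{asm:model} hold. For $\varepsilon>0$, choose
\begin{equation}\label{eq:tuning}
k=\Bigl\lceil\frac{5\chi DR}\varepsilon\Bigr\rceil,\qquad\bv^0=\mathbf 0,\qquad\rho=\frac D{\chi R},\qquad\alpha_i=\frac{\chi D}R,\qquad\gamma_i=\frac{k\varepsilon}{R^2}.
\end{equation}
Then $E(\bar\bx^k)\le\varepsilon$ and $n_i(k)\le31\kappa_i(L_iR^{p_i+1}/\varepsilon)^{1/\kappa_i}$ for every $i$. If all nodes have the same $p$ and $L$, then
\begin{equation}\label{eq:average}
\frac1N\sum_in_i(k)\le31\kappa\Bigl(\frac{L(R/\sqrt N)^{p+1}}{\varepsilon/N}\Bigr)^{\frac2{3p+1}}.
\end{equation}
\end{corollary}
\begin{proof}
See Appendix~\ref{app:eps}.
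\end{proof}

In \eqref{eq:average}, $R/\sqrt N$ is the initial distance per node and $\varepsilon/N$ is the accuracy for the averaged objective. The average number of models thus has the same order as on a single machine, whatever the graph.

Both exponents agree with known lower bounds in high dimension. For integer $p$, a deterministic method that queries derivatives up to order $p$ needs $\Omega((LR^{p+1}/\varepsilon)^{2/(3p+1)})$ queries in the worst case, already for one convex function with an $L$-Lipschitz $p$th derivative \cite{Arjevani19}. For nonsmooth convex local functions, the class of distributed methods in \cite{Arjevani15}, which allows unlimited local computation of a span type, needs $\Omega(1/\varepsilon)$ rounds.

A natural alternative is to penalize the consensus constraint and nest an accelerated gradient method inside a high-order scheme such as \cite{Monteiro13}. This can be expected to give the same exponents up to logarithmic factors. However, it needs the accuracy in advance, as well as network-wide norms for its line searches or stopping tests. Theorem~\ref{thm:main} has no logarithmic factor and holds for all $k$ with one choice of parameters.

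\subsection{Convergence under Local Restricted Strong Convexity}\label{ssec:strong}

We now add the problem assumption of \cite[Theorem~3]{WuLu}. For brevity, all nodes use the same $p$ and $L$ in this subsection.

\begin{assumption}\label{asm:rsc}
For every compact convex set $C\ni x^\star$, there is $m_C>0$ such that $\sum_i\ip{\nabla f_i(x)-\nabla f_i(x^\star)}{x-x^\star}\ge m_C\|x-x^\star\|^2$ for all $x\in C$.
\end{assumption}

\begin{lemma}\label{lem:growth}
Under Assumptions~\ref{asm:matrix}, \ref{asm:problem}, and~\ref{asm:rsc}, there is $\mu>0$ such that
\begin{equation}\label{eq:growth}
E(\bx)\ge\mu\|\bx-\bx^\star\|^2\quad\text{whenever }\|\bx-\bx^\star\|\le R.
\end{equation}
\end{lemma}
\begin{proof}
See Appendix~\ref{app:growth}.
\end{proof}

We exploit \eqref{eq:growth} by restarting, a standard device under growth conditions \cite{Roulet20}. For $s\ge0$, let
\[
R_s=2^{-s}R,\qquad\varepsilon_s=\mu R_s^2/4,\qquad\delta_s=24LR_s^{p-1}/\mu.
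\]
Stage $s$ starts from $\bx^{(s)}$, where $\bx^{(0)}=\bx^0$. It uses the parameters \eqref{eq:tuning} with $(R_s,\varepsilon_s)$ in place of $(R,\varepsilon)$, and its running average is $\bx^{(s+1)}$. There are two kinds of stages.

i) If $p=1$ or $\delta_s>1/2$, the stage runs SAMM.

ii) Otherwise the stage is \emph{frozen}. Each node $i$ holds a model requested at $y=x_i^{(t)}$ in a frozen stage $t\le s$. It uses the corresponding function $\psi$ from \eqref{eq:surrogate} as $u$ in Line~5, and it takes $\tau=1$ without any test. New models are requested, and $t$ is reset to $s$, at the start of the first frozen stage and of each later stage with $R_s^2<\delta_tR_t^2$.

The schedule depends only on $R,D,\chi,\mu,L$, and $p$, so it requires no extra communication.

\begin{theorem}\label{thm:strong}
Let the hypotheses of Corollary~\ref{cor:eps} and \eqref{eq:growth} hold. For $\varepsilon\in(0,\mu R^2)$, put $K=\lceil\log_4(\mu R^2/\varepsilon)\rceil$. Then $E(\bx^{(K)})\le\varepsilon$, and computing $\bx^{(K)}$ takes at most
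\[
\frac{40\chi D}{\sqrt{\mu\varepsilon}}+K
\]
rounds. Up to a factor depending only on $p$, the number of models and gradients used by each node is at most
\[
\Bigl(1+\sqrt{L/\mu}\Bigr)K\quad\text{if }p=1,\qquad\qquad\bigl(LR^{p-1}/\mu\bigr)^{\frac2{3p+1}}+\log(2K)\quad\text{if }p>1.
\]
\end{theorem}
\begin{proof}
See Appendix~\ref{app:strong}.
\end{proof}

Thus, when the constants above are known, the $O(1/k)$ rate of \cite[Theorem~3]{WuLu} improves to $O(1/k^2)$ under the same problem assumption. The number of models is $O(\log k)$ for $p=1$ and $O(\log\log k)$ for $p>1$. The order $1/k^2$ is classical for globally strongly convex primal-dual problems with one gradient per iteration \cite{Chambolle16}. The dependence on $\varepsilon$ of the number of rounds, and for $p=2$ the bound on the number of models, have the orders of the strongly convex lower bounds in \cite{Arjevani15} and \cite{Arjevani19}, respectively.

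\subsection{Special Case: Centralized Sums of Different Orders}\label{ssec:central}

Kamzolov, Gasnikov, and Dvurechensky \cite{Kamzolov20} studied how to query each term of a sum only as often as its own smoothness requires. They obtained near-optimal bounds for terms of the same order, and they raised the question of an optimal method for different orders. Lemmas~\ref{lem:local} and~\ref{lem:count} provide one for every fixed $N$.

Let $x^\star$ solve \eqref{eq:prob}, let $r>0$ satisfy $r\ge\|x^0-x^\star\|$, and set $\gamma_i=\varepsilon/(Nr^2)$. Start the scheme of Section~\ref{ssec:epoch} from $x^0$ for every $f_i$, and give all $N$ schemes the same records. The next point $\xi$ minimizes the sum of the $N$ current surrogates and $\sum_ih_i$. Its weight is raised until some epoch ends or the total weight reaches one. In the latter case the method stops.

\begin{theorem}\label{thm:central}
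Under Assumption~\ref{asm:model}, this method stops, and the weighted average of its records solves \eqref{eq:prob} to objective accuracy $\varepsilon$. The number of models of $f_i$, and the number of its gradients, is at most
\[
1+24\kappa_i\bigl(L_i(\sqrt N\,r)^{p_i+1}/\varepsilon\bigr)^{\frac2{3p_i+1}}.
\]
\end{theorem}
\begin{proof}
See Appendix~\ref{app:central}.
\end{proof}

\begin{rem}
As in \cite{WuLu}, local subproblems are assumed to be solved exactly. We do not count the arithmetic done with a stored model, which for $p>1$ includes computing $\zeta$ in the test and a scalar search at the end of an epoch. Our results do not cover the nonseparable surrogates of \cite{WuLu}, and they do not replace its linear rate for $h\equiv0$ or the last-iterate guarantees of \cite{Pu26}. The numerical constants have not been optimized.
\end{rem}

\section{A Divergent Example}\label{sec:example}

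One might hope that AMM itself keeps the $O(1/k)$ rate on all convex problems when its surrogate Hessians vary only slightly. The following example rules this out. Its mechanism is classical parametric resonance.

\begin{proposition}\label{prop:diverge}
Let $N=d=2$, $f_1=f_2=0$, $\rho=1$, and $H=\tilde H=\frac12\bigl(\begin{smallmatrix}1&-1\\-1&1\end{smallmatrix}\bigr)\otimes I_2$. For every $\Delta>0$, there are indicator functions $h_1,h_2$ of lines through the origin, a periodic sequence $\lambda_k\in\{2,2+\Delta\}$, and an initial point with the following property. For AMM with
\[
U^k(\bx)=\tfrac12\|\bx-\bx^k\|_{\lambda_kI-H}^2,
\]
the consensus error $\|\Hs\bar\bx^k\|$ is unbounded.
\end{proposition}
\begin{proof}
See Appendix~\ref{app:diverge}.
\end{proof}

Here \eqref{eq:kkt} holds with $\bx^\star=\bv^\star=\mathbf 0$. The surrogates satisfy \cite[Assumption~2]{WuLu}, and either Hessian, if kept fixed, satisfies \cite[Theorem~1]{WuLu} with $M_i=1$. The varying part $\frac{\lambda_k-2}2\|z-y\|^2$ is a $(1,\Delta)$-model of $f_i$, so Theorem~\ref{thm:main} applies when it is supplied to SAMM.

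\section{Conclusion}\label{sec:conclusion}

We have shown that the $O(1/k)$ guarantee of AMM for general convex composite problems can be obtained from arbitrary local models of any order $p\ge1$, and that $O(k^{2/(3p+1)})$ models suffice. Each node replaces its model according to a local test and corrects the accumulated error with one gradient. The numbers of rounds and of derivative evaluations then attain their optimal orders in the accuracy at the same time. Two natural questions remain: whether the same counts hold for nonseparable surrogates, and whether they hold when the constants $L_i$ are unknown.

\appendix

\subsection{Proof of Lemma~\ref{lem:local}}\label{app:local}

Fix an epoch $j$ with at least one record, and write $\theta,y,\varphi,\psi$ for $\theta_j,y_j,\varphi_j,\psi_j$. If the epoch has not ended, define $T_j,a_j,w_j$ by \eqref{eq:close} for the purpose of this proof.

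Adding a constant to $\varphi$ changes nothing, so we assume $\varphi(y)=f(y)$. Integrating \eqref{eq:model} gives $|\varphi(z)-f(z)|\le L\|z-y\|^{p+1}/(p+1)$. Since $p\ge1$, the function $e=\psi-f$ therefore satisfies
\begin{equation}\label{eq:excess}
0\le e(z)\le3L\|z-y\|^{p+1},\qquad\ip{\nabla e(z)}{z-y}\ge4L\|z-y\|^{p+1},\qquad\|\nabla e(z)\|\le6L\|z-y\|^p.
\end{equation}

Let $z_l$, $\bar z$, and $z_x$ be the images of $\xi_l$, $\bar\xi$, and $x$ under the map $\xi\mapsto(1-\theta)a_{j-1}+\theta\xi$. Put $s_l=\nabla u_j(\xi_l)=\nabla\psi(z_l)$. We have $\theta(\xi_l-x)=z_l-z_x$. Also, $\ip{s_l}{z_l-\zeta}\ge\psi(z_l)-\psi(\zeta)\ge f(z_l)-\psi(\zeta)$. Jensen's inequality and $\bar s=\nabla\psi(\zeta)$ yield
\begin{equation}\label{eq:A1}
\theta\sum_l\tau_l\ip{s_l}{\xi_l-x}=\sum_l\tau_l\ip{s_l}{z_l-\zeta}+m\ip{\bar s}{\zeta-z_x}
\ge m\bigl(f(\bar z)-\psi(\zeta)+\ip{\nabla\psi(\zeta)}{\zeta-z_x}\bigr).
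\end{equation}

We now split $\psi=f+e$. The convexity of $f$ gives
\[
-f(\zeta)+\ip{\nabla f(\zeta)}{\zeta-z_x}\ge-f(z_x)\ge-(1-\theta)f(a_{j-1})-\theta f(x).
\]
Let $\varrho=\|\zeta-y\|$. Since $\zeta-z_x=(\zeta-y)+\theta(w_{j-1}-x)$, \eqref{eq:excess} gives
\[
-e(\zeta)+\ip{\nabla e(\zeta)}{\zeta-z_x}\ge L\varrho^{p+1}+\theta\ip{\nabla e(\zeta)}{w_{j-1}-x}.
\]
Inserting both bounds into \eqref{eq:A1}, we obtain
\begin{equation}\label{eq:A2}
\sum_l\tau_l\ip{s_l}{\xi_l-x}\ge\frac m\theta\bigl(f(\bar z)-(1-\theta)f(a_{j-1})\bigr)-mf(x)+\frac{mL\varrho^{p+1}}\theta+m\ip{\nabla e(\zeta)}{w_{j-1}-x}.
\end{equation}

For the first term on the right, note that $T_ja_j=\frac m\theta\bar z+(T_j-\frac m\theta)a_{j-1}$, and that $T_j-m/\theta\ge0$ by \eqref{eq:test1}. By convexity and $T_j=T_{j-1}+m$, that term is at least $T_jf(a_j)-T_{j-1}f(a_{j-1})$.

For the last term, \eqref{eq:close} gives $m\nabla e(\zeta)=\gamma(w_j-w_{j-1})$. Hence
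\[
m\ip{\nabla e(\zeta)}{w_{j-1}-x}=\frac\gamma2\|w_j-x\|^2-\frac\gamma2\|w_{j-1}-x\|^2-\frac{m^2\|\nabla e(\zeta)\|^2}{2\gamma}.
\]
By \eqref{eq:excess} and \eqref{eq:test2},
\[
\frac{m^2\|\nabla e(\zeta)\|^2}{2\gamma}\le\frac{36L\theta m\varrho^{p-1}}\gamma\cdot\frac{mL\varrho^{p+1}}{2\theta}\le\frac{mL\varrho^{p+1}}{2\theta}.
\]
With $V_j=T_j(f(a_j)-f(x))+\frac\gamma2\|w_j-x\|^2$, \eqref{eq:A2} thus implies
\[
\sum_l\tau_l\ip{s_l}{\xi_l-x}\ge V_j-V_{j-1}+\frac{mL\varrho^{p+1}}{2\theta}.
\]
The last term is nonnegative. If $j\in\mathcal J$, it equals $\gamma\varrho^2/(72\theta^2)=\gamma b_j^2/2$. Summing over the nonempty epochs proves \eqref{eq:local}, because $V_0=\frac\gamma2\|x^0-x\|^2$ and the last $V_j$ is at least $T(f(a)-f(x))$.

\subsection{Proof of Lemma~\ref{lem:count}}\label{app:count}

Suppose that $n\ge1$ epochs are complete, and put $t_j=T_j/j^\kappa$ for $1\le j\le n$. The first epoch can end only through \eqref{eq:test2}, so $1\in\mathcal J$. In particular, $\beta>0$ if $p>1$. Define
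\[
\underline t=\frac\gamma{(6\kappa)^{p+1}L\beta^{p-1}}.
\]

Let $j\in\mathcal J$. The weight $m$ of this epoch is at most $\theta_jT_j$ by \eqref{eq:test1}, and $\theta_j\le\kappa/j$ by Bernoulli's inequality. Since $\kappa-p-1=(p-1)/2$, equality in \eqref{eq:test2} gives
\begin{equation}\label{eq:B1}
\gamma=6^{p+1}L\theta_j^pm\,b_j^{p-1}\le(6\kappa)^{p+1}L\,t_j\,(jb_j^2)^{(p-1)/2}.
\end{equation}
Because $b_1\le\beta$, this shows that $t_1\ge\underline t$. It also shows that if $j\in\mathcal J$ and $t_j<\underline t$, then $p>1$ and $b_j^2>\beta^2/j$. By the definition of $\beta$,
\begin{equation}\label{eq:B2}
\sum_{j\in\mathcal J:\ t_j<\underline t}\frac1j\le1.
\end{equation}

Now let $2\le j\le n$. If $j\notin\mathcal J$, then \eqref{eq:test1} is an equality. This means $(1-1/j)^\kappa T_j=T_{j-1}$, that is, $t_j=t_{j-1}$. If $j\in\mathcal J$, then $T_j\ge T_{j-1}$ gives
\[
t_j\ge(1-1/j)^\kappa t_{j-1}\ge4^{-\kappa/j}t_{j-1},
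\]
where we used $1-x\ge4^{-x}$ on $[0,1/2]$.

Apply these relations to the indices after the last $j\le n$ with $t_j\ge\underline t$. By \eqref{eq:B2}, we get $t_n\ge4^{-\kappa}\underline t$. Since $T_n\le T$ and $p+1\le\kappa$,
\[
n^\kappa\le4^\kappa T/\underline t\le(24\kappa)^\kappa L\beta^{p-1}T/\gamma.
\]

\subsection{Proof of Lemma~\ref{lem:global}}\label{app:global}

Suppose that the first $k\ge0$ rounds are complete. The problem in Line~5 is strongly convex, so it has a unique solution. Its optimality condition shows that every record of node $i$ in the next round satisfies
\begin{equation}\label{eq:C1}
\ip{\nabla u(\xi)}{\xi-x^\star}+h_i(\xi)-h_i(x^\star)+\ip{c_i^k+\alpha_i(\xi-x_i^k)}{\xi-x^\star}\le0.
\end{equation}

We first show that this round terminates. By \eqref{eq:kkt}, there is $g_i\in\partial h_i(x^\star)$. Then \eqref{eq:C1} implies
\[
\ip{\nabla u(\xi)-\nabla f_i(x^\star)}{\xi-x^\star}\le-\ip{\nabla f_i(x^\star)+g_i+c_i^k+\alpha_i(\xi-x_i^k)}{\xi-x^\star}.
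\]
The right-hand side is a strictly concave quadratic in $\xi$, so it is bounded above throughout the round. On the other hand, Lemma~\ref{lem:local} and $f_i(a)-f_i(x^\star)\ge\ip{\nabla f_i(x^\star)}{a-x^\star}$ give, after every record,
\[
\frac{\gamma_i}2\beta^2\le\frac{\gamma_i}2\|x_i^0-x^\star\|^2+\sum_{(\tau,\xi)}\tau\ip{\nabla u(\xi)-\nabla f_i(x^\star)}{\xi-x^\star}.
\]
The earlier rounds contribute a fixed amount to this sum, and the current round has weight at most one. Hence $\beta$ is bounded during the round. Since $T\le k+1$, Lemma~\ref{lem:count} bounds the number of completed epochs. Every record that does not finish the round ends an epoch, so the round has finitely many records.

We now prove \eqref{eq:global} by a standard primal-dual estimate, as in \cite[Lemma~2]{WuLu}. This part uses only \eqref{eq:C1}, the dual update, and the fact that the weights of a node sum to one in each round. Apart from its first term, the left-hand side of \eqref{eq:C1} is a convex function of $\xi$. We average \eqref{eq:C1} over the records of the round, apply Jensen's inequality, and sum over the nodes. With $\Sigma^0=0$, this gives
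\[
\Sigma^{k+1}-\Sigma^k+h(\bx^{k+1})-h(\bx^\star)+\ip{\bq^k+\rho H\bx^{k+1}+A(\bx^{k+1}-\bx^k)}{\bx^{k+1}-\bx^\star}\le0.
\]
Since $\bx^\star\in S$ and $H\succeq\tilde H$, \eqref{eq:AMMv} yields
\[
\ip{\bq^k+\rho H\bx^{k+1}}{\bx^{k+1}-\bx^\star}\ge\ip{\bv^{k+1}}{\Hs\bx^{k+1}}
\ge\ip{\bv}{\Hs\bx^{k+1}}+\frac{\|\bv^{k+1}-\bv\|^2-\|\bv^k-\bv\|^2}{2\rho}.
\]
Since $A\succeq\mathbf O$,
\[
\ip{A(\bx^{k+1}-\bx^k)}{\bx^{k+1}-\bx^\star}\ge\tfrac12\|\bx^{k+1}-\bx^\star\|_A^2-\tfrac12\|\bx^k-\bx^\star\|_A^2.
\]
Summing over the rounds and using the convexity of $h$ proves \eqref{eq:global}.

\subsection{Proof of Corollary~\ref{cor:eps}}\label{app:eps}

We have $\alpha_i=\rho\chi^2$, so $\mathbf O\preceq A\preceq(\chi D/R)I$. In \eqref{eq:master}, take $\bv$ of norm $2D$ such that $\ip{\bv}{\Hs\bar\bx^k}=2D\|\Hs\bar\bx^k\|$. Then
\begin{equation}\label{eq:D1}
\frac{\|\bx^0-\bx^\star\|_A^2}2+\frac{\|\bv\|^2}{2\rho}\le\frac52\chi DR\le\frac{k\varepsilon}2.
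\end{equation}
Also, $\frac12\|\bx^0-\bx^\star\|_\Gamma^2\le k\varepsilon/2$. Hence $E(\bar\bx^k)\le\varepsilon$.

Next, $d_0^2\le2\chi DR+k\varepsilon\le2k\varepsilon$, so $\sum_i\beta_i^2\le2R^2$. The bound \eqref{eq:count} becomes
\[
n_i(k)\le24\kappa_i\bigl(L_iR^2/\varepsilon\bigr)^{1/\kappa_i}\bigl(\beta_i^2\bigr)^{\frac{p_i-1}{3p_i+1}}.
\]
The last exponent lies in $[0,1/3)$, and $24\cdot2^{1/3}<31$. The bound for each node follows from $\beta_i^2\le2R^2$. The bound \eqref{eq:average} follows from Jensen's inequality and $\frac1N\sum_i\beta_i^2\le2R^2/N$.

\subsection{Proof of Lemma~\ref{lem:growth}}\label{app:growth}

Let $W(\bx)\ge0$ be the middle expression in \eqref{eq:saddle}, so that $E(\bx)\ge W(\bx)+D\|\Hs\bx\|$. For $\|\bx-\bx^\star\|\le R$, write $\bx=\bx'+\bx''$ with $\bx'\in S$ and $\bx''\in S^\perp$. Then $\|\bx'-\bx^\star\|\le R$ and $\|\bx''\|\le R$.

Integrating the inequality of Assumption~\ref{asm:rsc} along segments from $x^\star$ gives $W(\bx')\ge c_0\|\bx'-\bx^\star\|^2$ for some $c_0>0$. The convex function $W$ is $c_1$-Lipschitz on the ball for some $c_1>0$. Since $\tilde H$ has null space $S$, we also have $D\|\Hs\bx\|\ge c_2\|\bx''\|$ for some $c_2>0$. With $t=\min\{1,c_2/(2c_1)\}$,
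\[
E(\bx)\ge tW(\bx)+c_2\|\bx''\|\ge tc_0\|\bx'-\bx^\star\|^2+\frac{c_2}2\|\bx''\|\ge\min\Bigl\{tc_0,\frac{c_2}{2R}\Bigr\}\|\bx-\bx^\star\|^2.
\]

\subsection{Proof of Theorem~\ref{thm:strong}}\label{app:strong}

We show by induction that $\|\bx^{(s)}-\bx^\star\|\le R_s$ and $E(\bx^{(s+1)})\le\varepsilon_s$. Assume that the distance bound holds up to index $s$. If stage $s$ runs SAMM, the error bound is Corollary~\ref{cor:eps}.

Suppose that stage $s$ is frozen, has $k$ rounds, and uses models from stage $t$. The rule for requesting models ensures $\delta_tR_t^2\le R_s^2$, which is equivalent to $3LR_t^{p+1}\le\varepsilon_s/2$. By the convexity of $\psi$ and \eqref{eq:excess}, each record of node $i$ satisfies
\[
\ip{\nabla\psi(\xi)}{\xi-x^\star}\ge\psi(\xi)-\psi(x^\star)\ge f_i(\xi)-f_i(x^\star)-3L\|x_i^{(t)}-x^\star\|^{p+1}.
\]
Since $\sum_i\|x_i^{(t)}-x^\star\|^{p+1}\le R_t^{p+1}$, we get $\Sigma^k\ge k\bigl(f(\bx^{(s+1)})-f(\bx^\star)-\varepsilon_s/2\bigr)$. The proof of \eqref{eq:global} applies to this stage without change. Choosing $\bv$ as in \eqref{eq:D1} gives $E(\bx^{(s+1)})\le\varepsilon_s$.

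The function $E$ is convex and vanishes at $\bx^\star$, so \eqref{eq:growth} implies $E\ge\mu R^2$ outside the ball of radius $R$ around $\bx^\star$. Hence $\bx^{(s+1)}$ lies in that ball, and \eqref{eq:growth} gives $\|\bx^{(s+1)}-\bx^\star\|\le R_{s+1}$. This completes the induction. In particular, $E(\bx^{(K)})\le4^{-K}\mu R^2\le\varepsilon$.

Stage $s$ has $\lceil20\chi D/(\mu R_s)\rceil$ rounds. Since $\mu R_{K-1}^2>\varepsilon$, we have $\sum_{s<K}1/R_s\le2/R_{K-1}\le2\sqrt{\mu/\varepsilon}$. This proves the bound on the rounds.

By Corollary~\ref{cor:eps}, a SAMM stage uses at most $1+31\kappa(\delta_s/6)^{1/\kappa}$ models per node, and no more gradients than models. For $p=1$, we have $\delta_s=24L/\mu$ and $\kappa=2$, which proves the claim. For $p>1$, the numbers $\delta_s$ decrease geometrically and exceed $1/2$ in every SAMM stage. These stages therefore use $O(\delta_0^{1/\kappa})$ models in total.

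Finally, let $t_0<\cdots<t_\ell<K$ be the frozen stages in which models are requested. Then $\delta_{t_0}\le1/2$ and $R_{t_{j+1}}^2<\delta_{t_j}R_{t_j}^2$. It follows that $\delta_{t_{j+1}}\le\delta_{t_j}^{(p+1)/2}$. If $\ell\ge1$, then
\[
4^{-K}\le R_{t_\ell}^2/R_{t_{\ell-1}}^2<\delta_{t_{\ell-1}}\le2^{-((p+1)/2)^{\ell-1}}.
\]
Thus $((p+1)/2)^{\ell-1}\le2K$, and $\ell+1=O(\log(2K))$.

\subsection{Proof of Theorem~\ref{thm:central}}\label{app:central}

Each point $\xi$ exists because the surrogates are superlinear and $\sum_ih_i$ is proper, closed, and convex. If $u^{(i)}$ denotes the current surrogate of $f_i$, the optimality of $\xi$ gives
\[
\sum_i\ip{\nabla u^{(i)}(\xi)}{\xi-x^\star}\le\sum_i\bigl(h_i(x^\star)-h_i(\xi)\bigr).
\]
Consider the state after any record, with total weight $T\le1$ and weighted average $a$. Let $\beta_i$ be the quantity \eqref{eq:beta} for $f_i$. We sum the last inequality with the weights of the records, and we apply Lemma~\ref{lem:local} to each $f_i$ and Jensen's inequality to each $h_i$. This yields
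\[
T\sum_i\bigl(f_i(a)+h_i(a)-f_i(x^\star)-h_i(x^\star)\bigr)+\frac\varepsilon{2Nr^2}\sum_i\beta_i^2\le\frac\varepsilon2.
\]
The first term is nonnegative, so $\beta_i^2\le Nr^2$. Lemma~\ref{lem:count} now gives the stated number of models and gradients. Every record that does not stop the method ends an epoch, so the method stops. At that point $T=1$, and the last display gives the accuracy.

\end{document}
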